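# Limits of Universality for Planted Clique Reductions to Submatrix Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submatrix detection asks whether an $N\times N$ array of samples from $\mathcal Q$ hides a $K\times K$ block of samples from $\mathcal P$. Brennan, Bresler and Huleihel reduced planted clique to this problem for a large class of pairs $(\mathcal P,\mathcal Q)$ and asked how far the class can be enlarged. We prove converses to their theorem. Our results assume the planted clique conjecture for polynomial-size circuits at all constant densities. They concern polynomial-time reductions in total variation from cliques of size at most $n^{1/2-\epsilon}$.

First, no such reduction with negligible error reaches the log-density regime of planted dense subgraph. For error $o(1)$, we consider *traceable* reductions. Here the planted set may depend arbitrarily on the clique, and on the input graph through an efficiently computed $O(\log n)$-bit name for each output index, subject to a size condition. These reductions reach only pairs whose likelihood ratio is bounded outside a set of $\mathcal P$-mass $O(K^{-1}\log n)$. In particular, they cannot avoid the $\sqrt{\log n}$ loss in reductions to Gaussian biclustering with polynomial $K$. They also cannot reach hypergraph planted clique when $K=\omega(\log n)$. Finally, if the clique determines a list of $O(K)$ names for the planted indices and $K=\omega(\log n)$, then a fixed pair can be reached only if an entrywise Markov kernel reaches it.

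The main tool is a junta theorem: under the conjecture, the mean of any bounded efficient statistic depends on a typical hidden clique essentially through a constant number of its vertices.

## 1 Introduction

Average-case reductions from planted clique explain the statistical-computational gaps of Gaussian biclustering and community detection [MW15, HWX15, BBH18]. Brennan, Bresler and Huleihel [BBH19] showed that one reduction serves every pair $(\mathcal P,\mathcal Q)$ whose log-likelihood ratio has sufficiently light tails. Their first two open questions ask whether the tail condition can be weakened, and whether reductions can treat pairs outside their classes, such as Bernoulli pairs with polynomially different means.

Several other open problems have the same flavour.

- Bernoulli pairs with polynomially different means form the *log-density* regime of [BCC+10]. Its threshold is known for low-degree tests, but reduction-based evidence is lacking [DMW23].
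- Reductions to the Gaussian problem give a mean shift of only $O(1/\sqrt{\log n})$ [MW15]. Deshpande and Montanari [DM15] note that the Gaussian hidden submatrix problem is not known to be as hard as planted clique.
- Luo and Zhang [LZ20] ask for a reduction from planted clique to hypergraph planted clique.

Each of these targets carries more evidence than the source, either per entry or in its number of entries. Data processing rules out entrywise maps in such situations, as observed in [BBH19, Section 5.3]. It says little about general reductions, which can combine many edges, change the dimension and trade a large clique for a much smaller submatrix. A reduction with unlimited time can even find the clique and output any target it likes. An obstruction therefore has to be computational.

**Question 1.1.** *Which pairs $(\mathcal P,\mathcal Q)$ can a polynomial-time reduction from planted clique reach?*

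We show that the planted clique conjecture itself limits the answer. The conclusions sharpen as more is known about where the reduction puts its planted set. The classes below are defined in Section 2, and $L=d\mathcal P/d\mathcal Q$.

| Reductions | Error | Necessary condition, under the conjecture |
|---|---|---|
| arbitrary, $K\to\infty$ | $n^{-\omega(1)}$ | $L$ is polynomially large only with negligible probability |
| traceable | $o(1)$ | $L=O(1)$ outside $\mathcal P$-mass $O(K^{-1}\log n)$ |
| traceable, fixed $\mathcal P\ne\mathcal Q$, $K=\omega(\log n)$ | $o(1)$ | the target is not a tensor of order at least 3 |
| short lists, fixed pair, $K=\omega(\log n)$ | $o(1)$ | an entrywise reduction exists |

None of these classes restricts how the entries of the output are computed, beyond polynomial time. The reduction of [BBH19] lies in the smallest class, and we show that for fixed pairs it is optimal there, including its constant.

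Barriers to worst-case to average-case reductions are classical [BT06]. For reductions between submatrix problems, the closest published obstruction we know is the entrywise one above. Our results do not exclude reductions that combine several calls to a solver, or whose output is only computationally indistinguishable from the target.

### 1.1 Contributions to Techniques

- **A junta theorem for efficient statistics.** Every polynomial-size circuit has a small set $I$ of vertices such that planting a typical clique $S$ changes its acceptance probability essentially as planting $S\cap I$ does. The error is multiplicative down to any inverse-polynomial scale. We build on Nagda and Raghavendra [NR25], who used vertex resampling to show that the conjecture makes low-degree tests optimal, and on the hardness amplification of Hirahara and Shimizu [HS24]. Those works average over $S$. We control individual cliques by running the argument on two graphs that share one. The statement is a computational analogue of the junta approximations in [CLRS16, GLM+16].
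- **Labels and an entropy bound.** For reductions with short lists, we show that each planted index stands for a bounded set of clique vertices. If it stands for one vertex, each entry sees one source entry. If it stands for two or more, then because $k\le n^{1/2-\epsilon}$, more output entries depend on the input than its $O(n^2)$ bits can randomize.

### 1.2 Outline of the Paper

Section 2 defines the problems and reductions, and Section 3 states the results. Section 4 proves the junta theorem. Sections 5, 6 and 7 treat the three classes of reductions. Section 8 derives the resulting universality classes, and Section 9 lists open questions.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Asymptotics are taken as $n\to\infty$, possibly along a subsequence. *Negligible* means $n^{-\omega(1)}$, and *with high probability* means with probability $1-o(1)$. A function is *efficient* if polynomial-size circuits compute it to within $2^{-n}$. We suppress exponentially small errors from rounding and from simulating biased coins.

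## 2 Submatrix Problems and Classes of Reductions

### 2.1 General Submatrix and Subtensor Detection

Let $\mathcal P\ll\mathcal Q$ be distributions on a standard Borel space, and let $L=d\mathcal P/d\mathcal Q$. They may depend on $n$ unless we call them *fixed*.

**Definition 2.1 (Subtensor Detection).** In $\mathrm{SD}_d(N,K,\mathcal P,\mathcal Q)$ one observes an array $M$ indexed by the $d$-subsets of $[N]$. Under $H_0$ its entries are i.i.d. from $\mathcal Q$. Under $H_1$ a uniform $K$-set $S'$ is drawn, and the entries are independent given $S'$, with law $\mathcal P$ inside $S'$ and $\mathcal Q$ elsewhere.

We write $\mathrm{SD}$ for $\mathrm{SD}_2$. Planted clique is $\mathrm{PC}(n,k,p)=\mathrm{SD}(n,k,\mathrm{Bern}(1),\mathrm{Bern}(p))$. Hypergraph planted clique is the same pair with $d\ge3$. The problem SSD of [BBH19] has independent entries at all ordered pairs $(i,i')$. Grouping $(i,i')$ with $(i',i)$ and dropping the diagonal turns it into SD for $(\mathcal P^{\otimes2},\mathcal Q^{\otimes2})$.

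If $L\le1/p$, then the entrywise kernel
$$\text{edge}\mapsto\mathcal P,\qquad\text{non-edge}\mapsto\frac{\mathcal Q-p\mathcal P}{1-p}\tag{1}$$
maps $\mathrm{PC}(n,k,p)$ exactly to $\mathrm{SD}(n,k,\mathcal P,\mathcal Q)$ and preserves the planted set.

Throughout, the **source** is $\mathrm{SD}(n,k,\mathcal P_0,\mathcal Q_0)$. The pair is fixed and lives on a finite set, $\mathcal Q_0$ has full support, and $1\le k\le n^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$. Planted clique is the main example. The source array is $X$ and its planted set is $S$. Elements of $[n]$ are *vertices*, and elements of $[N]$ are *indices*.

Put $L_0=d\mathcal P_0/d\mathcal Q_0$ and $\lambda=\max L_0\ge1$. Let $\mathbb P_J$ and $\mathbb E_J$ refer to the law of $X$ with planted set $J$. Then
$$\mathbb E_Jf=\mathbb E_\emptyset[\Lambda(J)f],\qquad\text{where}\quad\Lambda(J)=\prod_{\{u,v\}\subseteq J}L_0(X_{uv})\le\lambda^{|J|^2/2}.\tag{2}$$

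### 2.2 Reductions in Total Variation

A *reduction* maps $X$ and coins $R$ to an array $M$ of dimension $N\le n^{O(1)}$ in polynomial time. Its *error* is the sum, over the two hypotheses, of the total variation distance between $M$ and the target.

As in [BBH19], we assume that $\mathcal Q$ can be sampled and $L$ evaluated in polynomial time. Our lower bounds use only the following consequence. For a given threshold $t$, call an entry *marked* if $L(M_e)>t$. Then for each fixed value of $R$, the marks are computed from $X$ by circuits of polynomial size, with a size bound independent of $R$.

In the reductions of [MW15, HWX15, BBH19], the new planted set is a function of $S$ and $R$. We also allow it to depend on the data.

**Definition 2.2 (Traceable Reduction).** A reduction is *traceable*, with integer constant $B\ge1$, if it computes in polynomial time distinct *names* $\nu_1,\dots,\nu_N\in[n^B]$ from $(X,R)$, and there is a map $(S,R)\mapsto\Phi(S,R)\subseteq[n^B]$ for which
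$$S'=\{i\in[N]:\nu_i\in\Phi(S,R)\}$$
has the following properties.

1. Under $H_1$, the pair $(M,S')$ is within total variation $o(1)$ of the target instance together with its planted set.
2. Under $H_0$, where $X\sim\mathbb P_\emptyset$ is independent of $(S,R)$, the array $M$ is within $o(1)$ of the target null, and $|S'|\le BK$ except with negligible probability.

The map $\Phi$ need not be efficient. The coins may even be correlated with $S$, provided the law of $S$ given $R$ has density at most $n^B$ with respect to the uniform law. Under $H_1$ we have $X\sim\mathbb P_S$ given $(S,R)$.

The reduction has *short lists* if, in addition, $|\Phi(S,R)|\le BK$ always.

Taking $\nu_i=i$ covers every reduction satisfying the two total variation conditions whose planted $K$-set is a function of $(S,R)$. These have short lists. General names allow a reduction to sort or hash the vertices, to filter them by an efficient test, or to use small subgraphs found in $X$ as new indices. Correlated coins allow it to guess a constant number of clique vertices for free.

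## 3 Summary of Results

We use the conjecture of [BBH19] in its nonuniform form.

**Conjecture 3.1 (PC Conjecture).** For all constants $p\in(0,1)$ and $\epsilon'>0$, and every sequence $k_n\le n^{1/2-\epsilon'}$, polynomial-size circuits have Type I+II error at least $1-o(1)$ on $\mathrm{PC}(n,k_n,p)$.

The first result makes no structural assumption on the reduction.

**Theorem 3.1 (Arbitrary Reductions).** *Assume the PC conjecture.*

*(a) Suppose $K\to\infty$, $N\le n^{O(1)}$ and $\mathcal P(L>n^\delta)\ge n^{-1/\delta}$ for some constant $\delta>0$. Then there is a constant $C$ such that every reduction from the source to $\mathrm{SD}(N,K,\mathcal P,\mathcal Q)$ has error at least $n^{-C}$ for large $n$.*

*(b) Fix $\gamma\in(0,1/2)$, an irrational $\beta\in(0,1)$ and $c>0$. There is $\alpha_0>\gamma\beta$ with the following property. For each fixed $\alpha\in(\gamma\beta,\alpha_0)$, every reduction from the source to $\mathrm{SD}(N,\lfloor N^\gamma\rfloor,\mathrm{Bern}(N^{-\alpha}),\mathrm{Bern}(N^{-\beta}))$ has error at least $N^{-c}$ for large $N$.*

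Part (a) covers the whole log-density regime when $N=n^{\Theta(1)}$. Part (b) says that no fixed polynomial error rate survives as one approaches the log-density threshold $\alpha=\gamma\beta$. The remaining theorems allow any error tending to zero.

**Theorem 3.2 (Bounded Likelihood Ratios).** *Assume the PC conjecture. If there is a traceable reduction from the source to $\mathrm{SD}(N,K,\mathcal P,\mathcal Q)$, then for some $C=C(\lambda,B)$ and all large $n$,*
$$\mathcal P(L>C)\le\frac{C\log n}{K}.$$

**Theorem 3.3 (Tensors).** *Assume the PC conjecture. Fix $d\ge3$ and a pair $\mathcal P\ne\mathcal Q$, and suppose $K^{d-1}=\omega(\log n)$. Then there is no traceable reduction from the source to $\mathrm{SD}_d(N,K,\mathcal P,\mathcal Q)$.*

This gives a negative answer, for traceable reductions, to the question of [LZ20].

**Theorem 3.4 (Computational Blackwell Theorem).** *Assume the PC conjecture. Fix $(\mathcal P,\mathcal Q)$ and suppose $K=\omega(\log n)$. If there is a reduction with short lists from the source to $\mathrm{SD}(N,K,\mathcal P,\mathcal Q)$, then*
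$$\mathbb E_{\mathcal Q}(L-t)_+\le\mathbb E_{\mathcal Q_0}(L_0-t)_+\qquad\text{for all }t\ge0.\tag{3}$$

By Blackwell's theorem for binary experiments [Bla53], (3) holds exactly when one Markov kernel sends $\mathcal P_0$ to $\mathcal P$ and $\mathcal Q_0$ to $\mathcal Q$. Applying that kernel entrywise is a reduction with short lists, given samplers for its finitely many rows. So within this class, combining entries and shrinking the planted set reaches no additional fixed pair.

### 3.1 The Universality Class of Planted Clique

Let $K=\lfloor N^\gamma\rfloor$ with $\gamma\in(0,1/2)$ fixed. Call a target *reachable* if it admits a traceable reduction from $\mathrm{PC}(n,k,p)$ for some constant $p$, some $n=N^{\Theta(1)}$ and some $k\le n^{1/2-\Omega(1)}$.

**Corollary 3.5.** *Assume the PC conjecture.*

1. *A fixed pair is reachable if and only if $L$ is essentially bounded.*
2. *The pair $(\mathcal N(\mu,1),\mathcal N(0,1))$ with $\mu>0$ is reachable if and only if $\mu=O(1/\sqrt{\log N})$.*
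3. *If $0<b<a$ and $Ka=\omega(\log N)$, then $(\mathrm{Bern}(a),\mathrm{Bern}(b))$ is reachable if and only if $a=O(b)$.*

**Corollary 3.6.** *Assume the PC conjecture. Fix $p$ and $(\mathcal P,\mathcal Q)$, and consider reductions with short lists from planted clique at density $p$. They reach SD if and only if $L\le p^{-1}$ almost surely. They reach SSD if and only if $L\le p^{-1/2}$ almost surely.*

In particular, they cannot lower the edge density of planted clique by any constant amount.

## 4 A Junta Theorem for Efficient Statistics

The PC conjecture is assumed from now on. In each statement about efficient functions, how large $n$ must be depends only on the constants and on the bound on circuit size. This follows by applying the statement to a worst circuit for each $n$.

**Theorem 4.1 (Junta Theorem).** *Fix $C,\ell\ge1$ and $\eta\in(0,\epsilon]$. Let $f$ be an efficient function of $X$ with values in $[0,1]$. For large $n$ there is $I\subseteq[n]$ with $|I|\le n^\eta$ such that all but an $n^{-C}$ fraction of the $k$-sets $S$ satisfy*
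$$|\mathbb E_Sf-\mathbb E_Jf|\le n^{-\eta/6}\,\mathbb E_\emptyset f+n^{-C}$$
*for every $J$ with $S\cap I\subseteq J\subseteq S$ and $|J|\le\ell$.*

Put $\rho=k/n\le n^{-1/2-\epsilon}$. A uniform $k$-set contains a given set $U$ with probability at most $\rho^{|U|}$. Hence, for integers $s\ge1$,
$$\mathbb P(|S\cap I|\ge s)\le(\rho|I|)^s\le n^{-s/2}\qquad\text{whenever }|I|\le n^\epsilon.\tag{4}$$
Taking $J=S\cap I$ and $\ell=s=2C$, and using (2), gives the following.

**Corollary 4.2 (Domination).** *For an integer $C\ge1$, an efficient $f$ with values in $[0,1]$ and large $n$, all but a $2n^{-C}$ fraction of the $k$-sets $S$ satisfy*
$$\mathbb E_Sf\le2\lambda^{2C^2}\,\mathbb E_\emptyset f+n^{-C}.$$

### 4.1 Rare Events Remain Rare

The first step is an amplification statement in the spirit of [HS24, NR25].

**Lemma 4.3.** *Fix a pair on a finite set as in Section 2.1, and constants $C,\epsilon'>0$. Suppose a randomized polynomial-size test accepts the null with probability at most $n^{-C-3}$. Then for large $n$ and all $j\le n^{1/2-\epsilon'}$, it accepts the model with a uniform planted $j$-set with probability at most $n^{-C}$.*

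*Proof.* By (1), it suffices to treat planted clique. Suppose that for infinitely many $n$, some $j$ gives acceptance probability $\pi>n^{-C}$. Necessarily $j\ge1$. Put $k_*=\lceil n^{1/2-\epsilon'/2}\rceil$ and $\sigma=j/k_*\le n^{-\epsilon'/2}$.

Given a graph $X$, a *trial* does the following. It puts each vertex in a set $U$ independently with probability $\sigma$. It resamples from the null all entries not inside $U$, obtaining $X'$. It then runs the test on a uniformly permuted copy of $X'$. We run $\lceil n^{C+2}\rceil$ independent trials and accept if any accepts. Under the null, this happens with probability $o(1)$.

Now let $X\sim\mathbb P_S$ with $|S|=k_*$. Let $E$ be the event that a trial has $|U\cap S|=j$ and accepts. Since $j$ is a mode of $\mathrm{Bin}(k_*,\sigma)$, we have $\mathbb P(E)\ge n^{-C-1}$.

Condition on $U\cap S=T$, where $|T|=j$. Then $X'\sim\mathbb P_T$ independently of $U$, and the trial accepts with probability $\pi$. Conditioning further on acceptance leaves $U$ independent of $X'$. It gives $X'$ a law $\xi$ with $d_{\rm KL}(\xi\|\mathbb P_T)\le\log(1/\pi)$.

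The entries inside $T$ are deterministic, and every other entry lies inside $U$ with probability at most $\sigma$. Write a subscript $U$ for the marginal on the entries inside $U$. Since $\mathbb P_T$ is a product measure, Shearer's inequality for relative entropy gives
$$\mathbb E_U\,d_{\rm KL}\big(\xi_U\,\|\,(\mathbb P_T)_U\big)\le\sigma\,d_{\rm KL}(\xi\|\mathbb P_T)\le\sigma C\log n.$$
To see the first inequality, expand both sides by the chain rule. By convexity, dropping conditioning variables can only decrease each term.

Given $U$, the graph $X$ agrees with $X'$ inside $U$, and its other entries are independent of $X'$ and of acceptance. Averaging over $U$ and $T$ and using convexity,
$$d_{\rm KL}\big(\mathcal L(X\mid E)\,\|\,\mathbb P_S\big)=o(1).$$
The density of this conditional law is $\mathbb P(E\mid X)/\mathbb P(E)$. By Pinsker's inequality, $\mathbb P(E\mid X)\ge n^{-C-1}/2$ with high probability. So some trial accepts with high probability, contradicting the conjecture at size $k_*$. ∎

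### 4.2 Removing the High-Order Terms

Let $X_W$ denote the entries inside $W$. Decompose $f=\sum_{U\subseteq[n]}f_U$, where
$$f_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,\mathbb E_\emptyset[f\mid X_W].$$
Thus $f_U$ collects the Efron–Stein components whose sets of entries span exactly the vertex set $U$. The $f_U$ are orthogonal under $\mathbb P_\emptyset$. Moreover, $\mathbb E_\emptyset[f_U\mid X_W]$ equals $f_U$ if $U\subseteq W$ and vanishes otherwise. With $c_U=\mathbb E_Uf_U$, equation (2) gives
$$\mathbb E_Sf_U=c_U\mathbf 1\{U\subseteq S\}.\tag{5}$$

Put $f_{\le D}=\sum_{|U|\le D}f_U$ and $f_{>D}=f-f_{\le D}$. For fixed $D$, the function $f_{\le D}$ is polynomially bounded. It is also efficient, because a circuit can store its terms. Each term depends on at most $D^2$ entries, so hypercontractivity on finite product spaces [OD14, Chapter 10] gives, for fixed $r\ge2$,
$$\|f_{\le D}\|_r\le C(r,D,\mathcal Q_0)\,\|f_{\le D}\|_2.\tag{6}$$
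All norms are taken under the null.

**Lemma 4.4.** *Let $f$ be efficient with values in $[0,1]$, and fix $C$. For every sufficiently large fixed $D$ and large $n$, the average of $(\mathbb E_Sf_{>D})^2$ over $k$-sets $S$ is at most $n^{-C}$.*

*Proof.* Say that we plant *at rate* $t$ if each vertex joins $S$ independently with probability $t$. At rate $\rho$, the event $|S|=k$ has probability at least $1/(n+1)$. It therefore suffices to prove a bound $O(n^{-A})$ at rate $\rho$, where $A=C+2$.

Put $\kappa=n^{-1/2-\epsilon/2}$ and $\sigma=\rho/\kappa\le n^{-\epsilon/2}$. At any rate up to $\kappa$, we have $|S|\le n^{1/2-\epsilon/4}$ except with negligible probability. So Lemma 4.3 applies at these rates.

Let $h$ be $f$ minus the truncation of $f_{\le D}$ to $[-n,n]$. By (6), the event $|f_{\le D}|>n/2$ has negligible null probability. By Lemma 4.3, $h=f_{>D}$ except with negligible probability, both under the null and at rate $\rho$. Both functions are polynomially bounded.

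Take two arrays $X,X'$ that are independent given a common planted set. Together they form an instance for the pair $(\mathcal P_0^{\otimes2},\mathcal Q_0^{\otimes2})$. Let $\Psi(X,X')=h(X)h(X')$. Let $\mathsf T$ be the Markov operator that keeps each vertex with probability $\sigma$ and resamples from the null, in both arrays, every entry that meets a discarded vertex. It turns rate $\kappa$ into rate $\rho$, so
$$\mathbb E_{\text{rate }\kappa}[\mathsf T\Psi]=\mathbb E_{S\text{ at rate }\rho}\big[(\mathbb E_Sf_{>D})^2\big]\pm n^{-\omega(1)}.\tag{7}$$

The functions $f_U(X)f_{U'}(X')$ are orthogonal, and $\mathsf T$ multiplies each by $\sigma^{|U\cup U'|}$. Hence $\|\mathsf T\Psi\|_2\le2n^{-\epsilon D/2}$.

Since $|\Psi|\le4n^2$, sampling gives a polynomial-size test that accepts when $|\mathsf T\Psi|>n^{-A}$ and rejects when $|\mathsf T\Psi|\le n^{-A}/2$, up to negligible error. If $\epsilon D>3A+5$, Chebyshev's inequality bounds its null acceptance probability by $n^{-A-5}$. Lemma 4.3 for the product pair then shows that at rate $\kappa$, the event $|\mathsf T\Psi|>n^{-A}$ has probability $O(n^{-A-2})$. So the left side of (7) is $O(n^{-A})$. ∎

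### 4.3 Proof of Theorem 4.1

Choose $D\ge\ell$ large enough for Lemma 4.4 with exponent $3C+3$. Then $|\mathbb E_Sf_{>D}|\le n^{-C-1}$ for all but an $n^{-C-1}$ fraction of $S$.

Put $m=\mathbb E_\emptyset f+n^{-C-1}$. Hölder's inequality gives
$$\|f_{\le D}\|_2^2=\langle f,f_{\le D}\rangle\le m^{1-1/r}\|f_{\le D}\|_r.$$
Applying (6) with $r$ arbitrarily large yields $\|f_{\le D}\|_2\le m\,n^{o(1)}$. Since $|c_U|\le\lambda^{D^2}\|f_U\|_2$ for $|U|\le D$,
$$\sum_{|U|\le D}c_U^2\le m^2n^{o(1)}.\tag{8}$$

Let $I$ be the union of all $U$ with $|U|\le D$ and $|c_U|\ge m\,n^{-\eta/3}$. By (8), $|I|\le n^\eta$. Set $w_U=|c_U|/m$ if $|U|\le D$ and $U\not\subseteq I$, and $w_U=0$ otherwise. Let $Z=\sum_{U\subseteq S}w_U$.

For a set $W$ of bounded size, group the sets $U$ by $U\cap W$ and $i=|U\setminus W|$. The definition of $I$ handles $i=0$. Cauchy–Schwarz and (8) handle $i\ge1$. This gives
$$\sum_Uw_U\,\rho^{|U\setminus W|}\le2^{|W|}\Big(n^{-\eta/3}+n^{o(1)}\sum_{i=1}^D(\rho\sqrt n)^i\Big)=O(n^{-\eta/3}).$$
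Expand $\mathbb EZ^r$ and apply this bound to each of the $r$ sets in turn, with $W$ the union of the preceding ones. We get $\mathbb EZ^r=O(n^{-r\eta/3})$ for each fixed $r$. Thus $Z\le n^{-\eta/6}$ except with negligible probability.

Finally, let $S\cap I\subseteq J\subseteq S$ with $|J|\le\ell\le D$. By (5), the difference $\mathbb E_Sf_{\le D}-\mathbb E_Jf$ is the sum of $c_U$ over $U\subseteq S$ with $|U|\le D$ and $U\not\subseteq J$. No such $U$ lies in $I$, so this sum is at most $mZ$ in absolute value. ∎

## 5 Barriers for Arbitrary Reductions

*Proof of Theorem 3.1.* Let $F$ be an event that can be decided in polynomial time from the marks. Let $\pi_0$ and $\pi_1$ be its probabilities under the target hypotheses, and let $\Delta$ be the error of the reduction. Apply Corollary 4.2 to the indicator of $F$ for each fixed $R$, and average. This gives
$$\pi_1-\Delta\le2\lambda^{2C^2}(\pi_0+\Delta)+3n^{-C}.$$
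So if $\pi_1\ge n^{-O(1)}$ and $\pi_0=o(\pi_1)$, then $\Delta=\Omega(\pi_1)$. It remains to choose $F$.

(a) Mark the entries with $L>n^\delta$, and let $a=\mathcal P(L>n^\delta)$. A null entry is marked with probability at most $an^{-\delta}$. Choose a constant $m$ with $n^{\delta\binom m2}\ge nN^m$, and let $F$ say that all entries inside $[m]$ are marked. Then
$$\pi_1\ge N^{-m}a^{\binom m2}\ge n^{-O(1)}\qquad\text{and}\qquad\pi_0\le\pi_1/n.$$

(b) Since $\beta$ is irrational, there are arbitrarily large integers $e$ for which $v=\lfloor\beta e\rfloor$ satisfies $s:=\beta e-v\in(0,c)$. Fix one with $1\le v-1\le e\le\binom v2$. For such $v$ and $e$ there is a graph $H$ with $v$ vertices and $e$ edges in which no subgraph has edge-to-vertex ratio above $e/v$ [RV86]. Let $F$ be the event that the output graph contains $H$. Then $\pi_0\le N^{v-\beta e}=N^{-s}$.

For $\alpha>\gamma\beta$ we have $\gamma v-\alpha e<0$. So every subgraph of $H$, with $v'$ vertices and $e'$ edges, satisfies
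$$\gamma v'-\alpha e'\ge\frac{v'}v(\gamma v-\alpha e)\ge\gamma v-\alpha e.$$
The second moment inequality for the number of copies of $H$ inside $S'$ therefore gives $\pi_1=\Omega(N^{\gamma v-\alpha e})$. Take $\alpha_0=\gamma\beta+(1-\gamma)s/(2e)$. For $\alpha<\alpha_0$ we get $\pi_1=\Omega(N^{-(1+\gamma)s/2})$, which is much larger than both $\pi_0$ and $N^{-c}$. ∎

## 6 Barriers for Traceable Reductions

An error of $o(1)$ can swamp the rare events used above. We instead count small configurations inside the planted set.

### 6.1 Transferring Counts to the Null

Fix $m$ and a property of $m$-sets of indices that is determined by the pattern of marks inside the set. Call the sets with this property *special*.

**Lemma 6.1 (Transfer).** *Consider a traceable reduction to $\mathrm{SD}_d$. Suppose that under the target null, with high probability every set of at most $BK$ indices contains at most $\tau$ special sets, where $\tau\ge1$. Put $C=B(m+1)+1$. Then under the target alternative, $S'$ contains at most $18\lambda^{2C^2}\tau$ special sets with probability at least $1/2-o(1)$.*

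*Proof.* Fix $R$. For an $m$-set $A$ of names, let $y_A(X)$ indicate that all names in $A$ occur and that their indices form a special set. The number of special sets in $S'$ is
$$\mathsf N(S,X)=\sum_{A\subseteq\Phi(S,R)}y_A(X).$$
Its average over $S$ is
$$Z(X)=\sum_A\mathbb P\big(A\subseteq\Phi(S,R)\mid R\big)\,y_A(X).$$
This function is efficient whatever $\Phi$ is, since a circuit can store the polynomially many coefficients.

Under $H_0$, with high probability over $(X,R)$,
$$Z(X)\le\tau+N^m\,\mathbb P(|S'|>BK\mid X,R)\le\tau+1.$$
Let $G(X)\in\{0,1\}$ be an efficient test that equals $1$ when $Z\le\tau+1$ and $0$ when $Z>\tau+3$.

Apply Corollary 4.2 to $1-G$ and to the at most $n^{Bm}$ functions $Gy_A$. The law of $S$ given $R$ has density at most $n^B$. So the event $\mathcal G$ that $(S,R)$ satisfies all the resulting inequalities has probability $1-O(1/n)$. The inequality for $1-G$ shows that $G=1$ with high probability under $H_1$. The others give
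$$\mathbb E_{H_1}[\mathbf 1_{\mathcal G}\,G\,\mathsf N]\le2\lambda^{2C^2}\,\mathbb E_{H_0}[GZ]+1\le9\lambda^{2C^2}\tau.$$
Markov's inequality and property 1 of Definition 2.2 complete the proof. ∎

### 6.2 Proof of Theorem 3.2

Mark entries at a constant threshold $t$, and put $a=\mathcal P(L>t)$ and $b=\mathcal Q(L>t)$. Let the special sets be the marked pairs.

A binomial variable is at least $\tau$ with probability at most $2^{-\tau}$ whenever $\tau$ is at least six times its mean. There are at most $n^{B^2K}$ sets of $\min(N,BK)$ indices. So the hypothesis of Lemma 6.1 holds with
$$\tau=3B^2K^2b+2B^2K\log_2n.$$

If $a\ge K^{-1}\log n$, then $S'$ contains at least $aK^2/5$ marked pairs with high probability. Comparing with Lemma 6.1, we obtain in all cases
$$a\le C_0\big(b+K^{-1}\log n\big)$$
for large $n$, where $C_0$ depends only on $\lambda$ and $B$. Now take $t=2C_0$. Then $b\le a/(2C_0)$, and so $a\le2C_0K^{-1}\log n$. ∎

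### 6.3 Proof of Theorem 3.3

Mark the entries with $L>1$. The marking probabilities under $\mathcal P$ and $\mathcal Q$ are constants $a>b$. Call an $m$-set special if at least an $(a+b)/2$ fraction of its $d$-subsets are marked. Put
$$\pi=\exp\Big(-\tfrac12(a-b)^2\tbinom md\Big),$$
and take $m$ large enough that $\pi\le1/4$. By Hoeffding's inequality, an $m$-set is special with probability at most $\pi$ under the null, and with probability at least $1-\pi$ if it lies in $S'$.

In a set of $s=\Theta(K)$ indices, changing one mark changes the fraction of special $m$-sets by $O(K^{-d})$. By the bounded differences inequality, this fraction is within $\pi$ of its mean except with probability $e^{-\Omega(K^d)}$. There are $e^{O(K\log n)}$ sets of size $\min(N,BK)$, and $K\log n=o(K^d)$. So Lemma 6.1 applies with $\tau=2\pi(BK)^m/m!$.

By the same concentration, at least half of the $m$-subsets of $S'$ are special with high probability. Comparing with Lemma 6.1 and letting $n\to\infty$ gives
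$$\tfrac12\le36\,\lambda^{2(B(m+1)+1)^2}B^m\,\pi.$$
The right side is $\exp(O(m^2)-\Omega(m^d))$. Since $d\ge3$, this is false for large $m$. ∎

## 7 Entrywise Kernels Are Optimal Among Reductions with Short Lists

We now prove Theorem 3.4. Suppose that (3) fails at $t$, and mark the entries with $L>t$. Let $Y$ be the array of marks, and put
$$a=\mathcal P(L>t),\qquad b=\mathcal Q(L>t),\qquad h=\mathbb E_{\mathcal Q_0}(L_0-t)_+,\qquad\Delta=a-tb-h>0.$$
Jensen's inequality gives $h\ge(1-t)_+$, and therefore $a-b\ge\Delta$.

Let $\delta>0$ be sufficiently small in terms of $\Delta$, $B$ and $t$. Constants hidden in $O(\delta K^2)$ will depend only on $B$ and $t$. Set
$$C_1=4B+2,\qquad j=\lceil2C_1/\delta\rceil,\qquad s=C_1(j+2),\qquad\theta_0=1.$$
For $0\le r<\lceil s/\delta\rceil$, define in turn
$$\kappa_r=B(j+1)+s/\theta_r+1,\qquad\ell_r=2\kappa_r/\epsilon+2s,\qquad\Gamma_r=\lambda^{\ell_r^2},$$
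and choose $\theta_{r+1}\in(0,\theta_r)$ so small that
$$s\lambda B^2\,\Gamma_r^3\,\theta_{r+1}^{1/4}\le\delta.\tag{9}$$
Let $\ell$ and $\Gamma$ be the largest $\ell_r$ and $\Gamma_r$. None of these constants depends on $n$.

### 7.1 Regularity of the Target Null

A *pattern* consists of:

- a source array $\tilde X$ and a set $\tilde J$ of at most $\ell$ vertices;
- sets $W_1,\dots,W_{n^2}$, each of at most $BK$ indices;
- for each $g$ and each $i\in W_g$, a set $T_g(i)$ of at most $s$ vertices.

It gives each pair of distinct indices the weight
$$w_{ii'}=\sum_{g=1}^{n^2}\mathbf 1\{i,i'\in W_g,\ T_g(i)\cap T_g(i')=\emptyset\}\;\Lambda\big(\tilde J\cup T_g(i)\cup T_g(i')\big),$$
where $\Lambda$ is evaluated at $\tilde X$.

Call $Y$ *regular* if both of the following hold.

- **(R1)** Every set $W$ of at most $BK$ indices satisfies $\big|\sum_{\{i,i'\}\subseteq W}(Y_{ii'}-b)\big|\le\delta K^2/\Gamma^3$.
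- **(R2)** Every pattern with $\sum w_{ii'}^2\le\Gamma^2B^2n^2K^2$ satisfies $\big|\sum w_{ii'}(Y_{ii'}-b)\big|\le\delta n^2K^2$.

**Lemma 7.1.** *Under the target null, $Y$ is regular with high probability.*

*Proof.* By Hoeffding's inequality, a given set violates (R1) with probability $e^{-\Omega(K^2)}$, and a given pattern violates (R2) with probability $e^{-\Omega(n^2K^2)}$. There are $e^{O(K\log n)}$ sets and $e^{O(n^2K\log n)}$ patterns. The claim follows from $K=\omega(\log n)$. ∎

We use $n^2$ sets in a pattern so that the union bound can pay for the whole array $\tilde X$.

### 7.2 Fixing the Coins

For a pair $e$ of distinct names, let $x_e(X)$ indicate that both occur. Let $y_e(X)$ indicate that both occur and that their entry is marked. For fixed $R$, apply Theorem 4.1 to these functions with $\eta=\epsilon/8$, $C=3B+1$ and the above $\ell$. Let $I_e$ be the union of the two resulting sets, and put $V_e=S\cap I_e$. For a repeated name, take these sets to be empty.

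Call $S$ *typical* for $R$ if the following hold.

- **(T1)** For all $e$, all $f\in\{x_e,y_e\}$ and all $J$ with $V_e\subseteq J\subseteq S$ and $|J|\le\ell$, we have $|\mathbb E_Sf-\mathbb E_Jf|\le\delta$.
- **(T2)** For any $j+2$ names, the union of the sets $V_e$ over their pairs has at most $s$ vertices.
- **(T3)** With $\mathbb P_S$-probability at least $1-\delta$, we have $|S'|=K$, and every $W\subseteq S'$ satisfies $\big|\sum_{\{i,i'\}\subseteq W}(Y_{ii'}-a)\big|\le\delta K^2$.

Under the uniform law of $S$, (T1) fails with probability $O(n^{-B-1})$. By (4), (T2) fails with probability at most $n^{B(j+2)-s/2}\le n^{-B-1}$. So both hold with high probability given $R$. The event in (T3) has high probability under the target alternative, by Hoeffding's inequality and a union bound over the $2^K$ subsets. Thus $S$ is typical for $R$ with high probability.

By this and Lemma 7.1, we can fix one value of $R$ such that:

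- $Y$ is regular with $\mathbb P_\emptyset$-probability $1-o(1)$; and
- the typical sets form at least an $n^{-B}/2$ fraction of all $k$-sets.

For typical $S$, write $\Phi=\Phi(S,R)$. Note that $K\le|\Phi|\le BK$.

### 7.3 Labelling the Names by Clique Vertices

Fix a typical $S$. Given *pins* $z=(z_1,\dots,z_j)\in\Phi^j$ and a name $\alpha$, let $H(\alpha)$ be the union of $I_e$ over all pairs from $z_1,\dots,z_j,\alpha$. The *label* of $\alpha$ is $J(\alpha)=S\cap H(\alpha)$. We have $|H(\alpha)|\le n^{\epsilon/4}$, and (T2) gives $|J(\alpha)|\le s$. Once $z$ is fixed, $H(\alpha)$ does not depend on $S$.

**Lemma 7.2.** *For some choice of pins, all but $\delta|\Phi|^2$ pairs $(\alpha,\alpha')\in\Phi^2$ satisfy $V_{\{\alpha,\alpha'\}}\subseteq J(\alpha)\cup J(\alpha')$.*

*Proof.* Draw $z_1,\dots,z_j,\alpha,\alpha'$ independently and uniformly from $\Phi$. Call a pair of positions *private* if its set $V_e$ contains a vertex that belongs to the set of no other pair of positions. By (T2), at most $s$ pairs are private. If the inclusion fails, then the last two positions form a private pair. By symmetry, this has probability at most $s/\binom{j+2}2=2C_1/(j+1)\le\delta$. ∎

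Fix such pins for each typical $S$. The *frequency* of a vertex is the fraction of names in $\Phi$ whose label contains it. The frequencies sum to at most $s$. So for some $r<\lceil s/\delta\rceil$, the frequencies lying in $(\theta_{r+1},\theta_r]$ sum to at most $\delta$. Let $J_1$ be the set of vertices with frequency above $\theta_r$. Then $|J_1|\le s/\theta_r$.

Apply the pigeonhole principle first to $r$ and then to $(z,J_1)$. This gives a family of typical sets that share $(r,z,J_1)$ and form at least an $n^{-\kappa_r}$ fraction of all $k$-sets. Let $\mu_0$ be uniform on this family.

We next use the density restoration step of [GLM+16]. Choose $J_0\supseteq J_1$ to maximize
$$\mu_0(J_0\subseteq S)\;n^{(1+\epsilon)|J_0|/2}.$$
The maximum is at least $1$, as $J_1$ shows, and it is at most $n^{\kappa_r-\epsilon|J_0|/2}$. Hence $|J_0|\le2\kappa_r/\epsilon$. Let $\mu$ be $\mu_0$ conditioned on $J_0\subseteq S$. By maximality,
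$$\mu(U\subseteq S)\le n^{-(1+\epsilon)|U|/2}\qquad\text{for all }U\text{ disjoint from }J_0.\tag{10}$$

For $S$ in the support of $\mu$, put $T(\alpha)=J(\alpha)\setminus J_0$. Discard the names for which $T(\alpha)$ contains a vertex of frequency above $\theta_{r+1}$. At most $\delta|\Phi|$ names are discarded. Divide the others into three classes, according to whether $|T(\alpha)|$ is $0$, $1$ or at least $2$.

By (T3), one of these classes, say $W(S)$, contains at least $K/4$ occurring names in $\mathbb P_S$-expectation. Call $S$ of *type* 0, 1 or 2 accordingly.

Let $\mathcal E(S)$ be the set of pairs $e=\{\alpha,\alpha'\}$ of distinct names in $W(S)$ with $T(\alpha)\cap T(\alpha')=\emptyset$. This omits at most $s\theta_{r+1}|\Phi|^2$ pairs of $W(S)$. For $e\in\mathcal E(S)$, put
$$J_e=J_0\cup T(\alpha)\cup T(\alpha').$$
Then $J_e\subseteq S$, $|J_e|\le\ell_r$ and $\Lambda(J_e)\le\Gamma_r$. Define two quantities computed entirely under the null:
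$$\mathsf x(S)=\sum_{e\in\mathcal E(S)}\mathbb E_\emptyset[\Lambda(J_e)\,x_e],\qquad\mathsf y(S)=\sum_{e\in\mathcal E(S)}\mathbb E_\emptyset[\Lambda(J_e)\,y_e].$$

**Lemma 7.3.** *Every $S$ in the support of $\mu$ satisfies*
$$\mathsf x(S)\ge K^2/40\qquad\text{and}\qquad\mathsf y(S)=a\,\mathsf x(S)+O(\delta K^2).$$

*Proof.* By (2), the summands are $\mathbb E_{J_e}x_e$ and $\mathbb E_{J_e}y_e$, and they lie in $[0,1]$. By Lemma 7.2 and (T1), all but $\delta|\Phi|^2$ of them are within $\delta$ of $\mathbb E_Sx_e$ and $\mathbb E_Sy_e$. By (9), at most $\delta K^2$ pairs were omitted.

So, up to $O(\delta K^2)$, $\mathsf x(S)$ is the $\mathbb P_S$-expected number of pairs of occurring names in $W(S)$, and $\mathsf y(S)$ is the expected number of these that are marked. By convexity, the first expectation is at least $(1-o(1))K^2/32$. Occurring names in $W(S)$ belong to indices of $S'$, so (T3) gives the second claim. ∎

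### 7.4 Proof of Theorem 3.4

Some type has $\mu$-probability at least $1/3$. We show that each type contradicts Lemma 7.3. Every random sum below is bounded by a constant times its normalization, $K^2$ or $n^2K^2$. The event that $Y$ is irregular therefore contributes only a vanishing fraction of that normalization.

**Type 0.** Take any $S$ of this type. Every $J_e$ equals $J_0$, so (R1) gives $\mathsf y(S)-b\,\mathsf x(S)=O(\delta K^2)$. Lemma 7.3 gives
$$\mathsf y(S)-b\,\mathsf x(S)\ge\Delta K^2/40-O(\delta K^2).\tag{11}$$
These are incompatible for small $\delta$. Note that (11) holds for every type.

**Type 2.** Draw $S$ from $\mu$ conditioned on this type, and fix a pair of names $e=\{\alpha,\alpha'\}$. If $e\in\mathcal E(S)$, then $S$ contains four distinct vertices outside $J_0$, two from $H(\alpha)$ and two from $H(\alpha')$. By (10),
$$\pi_e:=\mathbb P(e\in\mathcal E(S))\le3\,n^{\epsilon}\,n^{-2(1+\epsilon)}\le n^{-2}.$$

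Draw $S_1,\dots,S_{n^2}$ independently in this way, and let $d_e$ be the number of $g$ with $e\in\mathcal E(S_g)$. Then
$$\mathbb E\sum_ed_e^2\le\sum_e\big(n^2\pi_e+n^4\pi_e^2\big)\le2n^2\sum_e\pi_e\le B^2n^2K^2.$$
Fix sets $S_g$ for which $\sum_ed_e^2\le B^2n^2K^2$.

Every input $X$ now defines a pattern. Take $\tilde X=X$ and $\tilde J=J_0$. Let $W_g$ consist of the indices whose names lie in $W(S_g)$, each carrying the set $T(\cdot)$ of its name. Since names are distinct, the squared weights sum to at most $\Gamma^2\sum_ed_e^2$. So (R2) applies whenever $Y$ is regular. Taking expectations under $\mathbb P_\emptyset$ gives
$$\sum_{g=1}^{n^2}\big(\mathsf y(S_g)-b\,\mathsf x(S_g)\big)\le(\delta+o(1))\,n^2K^2.$$
This contradicts (11).

**Type 1.** Take any $S$ of this type, and write $T(\alpha)=\{u(\alpha)\}$ for $\alpha\in W(S)$. For $e=\{\alpha,\alpha'\}\subseteq W(S)$, put
$$\phi_\alpha=\mathbf 1\{\alpha\text{ occurs}\}\prod_{v\in J_0}L_0(X_{u(\alpha)v}),\qquad q_e=\Lambda(J_0)\,\phi_\alpha\phi_{\alpha'}.$$
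Each of the three factors of $q_e$ is at most $\Gamma_r$. For $e\in\mathcal E(S)$, let $X_e=X_{u(\alpha)u(\alpha')}$. Then
$$\Lambda(J_e)\,x_e=q_eL_0(X_e),\qquad\Lambda(J_e)\,y_e\le t\,q_ey_e+q_e\,(L_0(X_e)-t)_+.\tag{12}$$

Let $\mathsf q=\sum_{e\in\mathcal E(S)}\mathbb E_\emptyset q_e$. We claim that
$$\sum_{e\in\mathcal E(S)}\mathbb E_\emptyset[q_ey_e]=b\,\mathsf q+O(\delta K^2),\tag{13}$$
and that for every function $\psi$ with $\mathbb E_{\mathcal Q_0}\psi=0$ and $|\psi|\le\lambda$,
$$\mathbb E_\emptyset\Big|\sum_{e\in\mathcal E(S)}q_e\,\psi(X_e)\Big|\le\delta K^2.\tag{14}$$

To prove (13), add the omitted pairs of $W(S)$ back to $\sum q_e(y_e-b)$. By (9), this changes the sum by at most $\delta K^2$. The resulting sum is multilinear in the variables $\phi_\alpha\in[0,\Gamma]$ of the occurring names. Its absolute value is therefore largest at a corner of this cube, where (R1) bounds it by $\delta K^2$.

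To prove (14), let $n_u\le\theta_{r+1}|\Phi|$ be the number of $\alpha\in W(S)$ with $u(\alpha)=u$. On the vertices with $n_u>0$, define
$$A_{uv}=\sqrt{n_un_v}\,\psi(X_{uv})\quad(u\ne v),\qquad A_{uu}=0,\qquad\zeta_u=n_u^{-1/2}\sum_{\alpha:\,u(\alpha)=u}\phi_\alpha.$$
The sum in (14) equals $\frac12\Lambda(J_0)\,\zeta^\top A\zeta$, and $\|\zeta\|^2\le\Gamma_r^2|\Phi|$. The entries of $A$ above the diagonal are independent and centred. Counting closed walks of length four gives
$$\mathbb E_\emptyset\|A\|_{\rm op}^4\le\mathbb E_\emptyset\operatorname{tr}A^4\le2\lambda^4\Big(\sum_un_u^2\Big)\Big(\sum_vn_v\Big)^2\le2\lambda^4\,\theta_{r+1}|\Phi|^4.$$
So the left side of (14) is at most $\lambda\,\Gamma_r^3\,\theta_{r+1}^{1/4}|\Phi|^2$, and (9) proves the claim.

Apply (14) with $\psi=L_0-1$ and with $\psi=(L_0-t)_+-h$. Together with (12) and (13), this gives
$$\mathsf x(S)=\mathsf q+O(\delta K^2),\qquad\mathsf y(S)\le(tb+h)\,\mathsf q+O(\delta K^2).$$
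By Lemma 7.3,
$$\Delta K^2/40\le(a-tb-h)\,\mathsf x(S)=O(\delta K^2),$$
which is false for small $\delta$. This completes the proof of Theorem 3.4. ∎

## 8 The Reachable Universality Classes

*Proof of Corollary 3.5.* For sufficiency, suppose $\mathcal P(L>C)=o(K^{-2})$ for a constant $C\ge1$. Replacing $\mathcal P$ by $\mathcal P(\,\cdot\mid L\le C)$ changes the planted model by $o(1)$ in total variation, and the new likelihood ratio is at most $2C$. So (1) applies with $p=1/(2C)$, $n=N$ and $k=K$. It can be implemented by rejection sampling, as in [BBH19, Section 5].

This covers items 1 and 3 directly. In item 2, if $\mu\le c/\sqrt{\log N}$, then $L>e^{4c}$ requires an entry larger than $4\sqrt{\log N}$. That has $\mathcal P$-probability $o(N^{-2})$.

For necessity, Theorem 3.2 implies that every event $A$ satisfies
$$\mathcal P(A)\le C\,\mathcal Q(A)+CK^{-1}\log n.$$
Item 3 follows by taking $A=\{1\}$. Item 1 follows from Theorem 3.2 by letting $n\to\infty$.

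For item 2, take $A=(x,\infty)$ with $\mathcal Q(A)=K^{-1/2}$, so that $x=\Theta(\sqrt{\log N})$. The displayed inequality gives $\mathcal P(A)/\mathcal Q(A)=O(1)$. Put $\mu'=\min(\mu,x)$. Since $\mathcal P(A)$ increases with $\mu$,
$$\mathcal P(A)/\mathcal Q(A)\ge e^{\mu'x-\mu'^2/2}\ge e^{\mu'x/2}.$$
Hence $\mu=O(1/x)$. ∎

*Proof of Corollary 3.6.* For planted clique at density $p$, the right side of (3) vanishes at $t=1/p$. So $L\le1/p$ is necessary for SD, and (1) shows that it is sufficient.

A reduction to SSD gives a reduction to SD for $(\mathcal P^{\otimes2},\mathcal Q^{\otimes2})$. So it requires $L\le p^{-1/2}$.

Conversely, the first two steps of the algorithm To-Submatrix map $\mathrm{PC}(n,k,p)$ with $k=o(\sqrt n)$ to SSD for $(\mathrm{Bern}(1),\mathrm{Bern}(\sqrt p))$, with $N=\Theta(n)$ and $K=k$. The planted set is the image of $S$ under a random injection, and the error conditional on this set is $o(1)$ [BBH19, Section 6.3]. Composing with (1) at density $\sqrt p$ completes the reduction. ∎

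The loss from $p$ to $\sqrt p$ in the cloning step of [BBH19] is therefore unavoidable for reductions with short lists.

## 9 Further Questions

- **Long lists.** Theorems 3.2 and 3.3 hold for all traceable reductions. Our proof of Theorem 3.4 needs short lists in order to choose the labels before seeing $X$. Does the theorem hold without them?
- **Long names.** Can Theorem 3.1(a) be extended from negligible error to error $o(1)$ with no assumption on the planted set? Our transfer argument enumerates all names, so it stops at $O(\log n)$ bits.
- **Reductions beyond total variation.** Sections 6 and 7 use properties of the target null that are not known to be efficiently checkable. Can a reduction with pseudorandom output reach the log-density regime, or Gaussian biclustering with constant mean?

## References

- [BB+] The problem SSD, computable pairs and To-Submatrix are all taken from [BBH19].
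- [BBH18] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018. arXiv:1806.07508.
- [BBH19] M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT 2019. arXiv:1902.06916.
- [BCC+10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.
- [Bla53] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.
- [BT06] A. Bogdanov and L. Trevisan. On worst-case to average-case reductions for NP problems. *SIAM Journal on Computing* 36, 2006.
- [CLRS16] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63, 2016.
- [DM15] Y. Deshpande and A. Montanari. Improved sum-of-squares lower bounds for hidden clique and hidden submatrix problems. COLT 2015. arXiv:1502.06590.
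- [DMW23] A. Dhawan, C. Mao and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.
- [GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 2016.
- [HS24] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.
- [HWX15] B. Hajek, Y. Wu and J. Xu. Computational lower bounds for community detection on random graphs. COLT 2015. arXiv:1406.6625.
- [LZ20] Y. Luo and A. R. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. COLT 2020. arXiv:2009.05870.
- [MW15] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics* 43, 2015. arXiv:1309.5914.
- [NR25] A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. 2025.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
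- [RV86] A. Ruciński and A. Vince. Strongly balanced graphs and random graphs. *Journal of Graph Theory* 10, 1986.
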